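# Sparse-Update Projections onto ℓ_p-Balls and Divergence Balls in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a gradient step changes only $k$ of $n$ coordinates, the iterate can be projected back onto the ℓ_1-ball in $O(k\log n)$ time. We ask which other constraint sets allow such updates. The known examples rely on a closed form for repeated projections, and we show that none is needed. For every fixed $p\ge1$, we maintain $T$ projected gradient iterates on the ℓ_p-ball to accuracy $\varepsilon$ in amortized time $k\cdot\mathrm{polylog}(nT/\varepsilon)$ per step. The same deterministic algorithm handles Kullback–Leibler and Cressie–Read balls in the simplex. More generally, it handles any fixed number of constraints $\sum_i\phi(w_i)\le z$ from a broad class of piecewise analytic convex functions. Two lower bounds mark the limits of this result. Smooth perturbations of the Euclidean ball require $\Omega(n)$ function evaluations per step, and sorted ℓ_1-balls require $n^{1/2-o(1)}$ time per step under the online matrix-vector conjecture.

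## 1. Introduction

In many high-dimensional learning problems a stochastic gradient has few non-zero entries. The projection that follows the gradient step usually moves every coordinate, so it dominates the running time unless it is performed implicitly. For the ℓ_2-ball it suffices to store a global scale (Shalev-Shwartz et al., 2007). For the ℓ_1-ball, Duchi et al. (2008) store a global shift together with a search tree of partial sums, and process a gradient with $k$ non-zeros in $O(k\log n)$ time. Related constructions handle the χ²-ball in the simplex (Namkoong & Duchi, 2016), the capped simplex (Carra & Neglia, 2024), and ℓ_1 and elastic net penalties (Langford et al., 2009; Duchi & Singer, 2009; Lipton & Elkan, 2015).

In all of these cases a step acts on the untouched coordinates by shifting, scaling and clipping, and a few numbers describe any sequence of steps. The ℓ_3-ball already behaves differently. There a projection applies the inverse of $y\mapsto y+\lambda y|y|$ to each coordinate, and repeated projections produce ever deeper nested radicals. Moreover, choosing the next $\lambda$ requires a nonlinear sum over coordinates that we cannot afford to compute. Methods for general $p$ process the entire vector (see Won et al., 2022). To our knowledge, no method was known that follows the iterates to high accuracy in time sublinear in $n$ per step for any $p\notin\{1,2,\infty\}$.

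Are fast sparse updates, then, peculiar to a few special sets? We show that they are not. For all the sets named in the abstract, a step with $k$ non-zeros takes amortized time $\tilde O(kL^5+L^6)$, where $L$ is logarithmic in the dimension, the number of steps, the magnitude of the data and the inverse accuracy.

The construction rests on two facts. Away from a few singular points, a projection acts on the coordinates by an analytic map, so a short interval of coordinates can be represented by logarithmically many weighted particles. This representation deteriorates as maps are composed, but only when the interval contracts. Since projections never expand an interval, it must be rebuilt only polylogarithmically many times before it is short enough to be treated as a point.

The closest earlier work is that of Carmon et al. (2020). They use Taylor expansions to maintain the normalization of multiplicative updates with a fixed dense component. Their dense steps compose in closed form, and the expansion is applied to that formula. Our maps are chosen adaptively, and each may add new singularities to the composition. Like them, we accommodate sparse changes by merging static structures, a technique due to Bentley and Saxe (1980). Passing Chebyshev interpolants down a tree and weights up it comes from fast multipole methods (Greengard & Rokhlin, 1987; Fong & Darve, 2009). Charging work to shrinking ranges of values is a folklore device for segment trees. Usmanova et al. (2021) compute projections by a cutting-plane search in a low-dimensional dual, as we do in Sec. 3.

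We end with the two lower bounds. The first shows that analyticity cannot be weakened to bounds on any fixed number of derivatives. The second shows that symmetry and a fast static projection are not enough without separability. Our results are theoretical. We have not optimized the logarithmic factors, and for the ℓ_1-ball itself the algorithm of Duchi et al. is faster and exact.

## 2. Notation and Problem Setting

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $|J|$ for the length of an interval $J$. Scalar maps act on vectors coordinatewise. Fix $B\ge2$, a compact interval $D\subseteq[-B,B]$, a finite set $Z\subset D$ containing the endpoints of $D$, and $\kappa\in(0,1]$. Let $\Delta(y)$ be the distance from $y$ to $Z$.

**Definition 1.** A convex function $\phi:D\to[-B,B]$ is *tame* if it has the following two properties.

1. $|\phi(x)-\phi(y)|\le B|x-y|^\kappa$ whenever $|x-y|\le1$.
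2. For every $y\in D\setminus Z$, $\phi$ extends holomorphically to the complex disc $|\zeta-y|<\kappa\Delta(y)$, and on this disc
$$|\phi''(\zeta)-\phi''(y)|\le\phi''(y)/2 .\tag{1}$$

Given tame functions $\phi_0,\dots,\phi_m$, our constraint set is
$$W=\Big\{\mathbf w\in D^n:\ \sum_{i=1}^n\phi_j(w_i)\le z_j\ \text{ for } j\in[m]\Big\},\qquad |z_j|\le B .$$
One of the constraints may instead be the equality $\sum_iw_i=z_j$, in which case $\phi_j(x)=x$. We assume a Slater condition. Namely, for some $c$ with $c\pm1/B\in D$, the vector $(c,\dots,c)$ satisfies the equality exactly and each inequality with slack at least $1/B$.

Starting from $\mathbf w^{(0)}\in D^n$, we wish to follow the iterates
$$\mathbf w^{(t)}=\operatorname*{argmin}_{\mathbf w\in W}\ \frac12\big\|\mathbf w-\mathbf w^{(t-1)}-\mathbf g^{(t)}\big\|^2+\alpha_t\sum_{i=1}^n\phi_0(w_i),\qquad t\in[T].\tag{2}$$
Here $\mathbf g^{(t)}\in[-B,B]^n$ has $k_t$ non-zero entries and $\alpha_t\in[0,B]$. Both arrive online and may depend on our earlier answers. Taking $\alpha_t=0$ gives the projected gradient method, and taking $m=0$ gives the proximal gradient method. Between steps the user may query any coordinate. We *maintain the iterates to accuracy* $\varepsilon\in(0,1)$ if, for every $t$, the vector of answers to all $n$ possible queries is within Euclidean distance $\varepsilon$ of $\mathbf w^{(t)}$.

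Tameness is easy to check. If $\phi''(x)$ is proportional to $|x|^a$ and $0\in Z$, then Eq. (1) holds for $\kappa\le1/(6\max\{1,|a|\})$, because $|(1+u)^a-1|\le e^{1/3}-1<1/2$ for $|u|\le\kappa$. This gives our two main examples.

- The unit ℓ_p-ball, for fixed $p\ge1$, has $\phi_1(x)=|x|^p$ and $Z=\{-1,0,1\}$.
- The Cressie–Read ball of fixed order $q>0$ and radius $\rho>0$ around the uniform distribution has $D=[0,1]$, the equality $\sum_iw_i=1$, and the constraint
$$\sum_i\frac{(nw_i)^q-qnw_i+q-1}{q(q-1)}\le n\rho .$$
The limit $q=1$ is the Kullback–Leibler ball. Here $\kappa$ depends only on $q$, and $B$ is polynomial in $n$, $\rho$ and $1/\rho$.

Convex piecewise quadratic functions, such as the Huber and elastic net penalties, are tame as well.

We treat $m$, $|Z|$ and $\kappa$ as constants and set $L=\log(nTB/\varepsilon)$. The notation $\tilde O$ hides powers of $\log L$. We charge unit cost for comparisons and arithmetic on real numbers, including square roots. We also charge unit cost for evaluating $\phi_j$, its one-sided derivatives, or (off $Z$) its second derivative at a real point. Complex numbers appear only in the analysis.

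## 3. Euclidean Projection onto Tame Sets

We first reduce a single step to a few sums. Let $\mathbf v\in[-2B,2B]^n$ stand for $\mathbf w^{(t-1)}+\mathbf g^{(t)}$. Let $P$ be the objective in Eq. (2) and $\mathbf w^\star$ its minimizer over $W$. The Lagrangian is
$$\mathcal L(\mathbf w,\boldsymbol\lambda)=P(\mathbf w)+\sum_{j=1}^m\lambda_j\Big(\sum_i\phi_j(w_i)-z_j\Big),$$
where the multipliers of inequalities are always taken to be non-negative. Its minimizer over $D^n$ is $f_{\boldsymbol\lambda}(\mathbf v)$, where
$$f_{\boldsymbol\lambda}(x)=\operatorname*{argmin}_{y\in D}\ \tfrac12(y-x)^2+\psi(y),\qquad\psi=\alpha_t\phi_0+\sum_{j=1}^m\lambda_j\phi_j .\tag{3}$$
We call any map of this form a *projection map*. As a scalar proximal map, it is non-decreasing and 1-Lipschitz on $\mathbb R$. The function $\psi$ satisfies Eq. (1), since that condition is preserved by non-negative combinations and by adding linear functions.

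Define the *excess* $e_j(\boldsymbol\lambda)=\sum_i\phi_j(f_{\boldsymbol\lambda}(v_i))-z_j$. The following standard argument shows that approximate excesses are all we need to know about $\mathbf v$.

**Lemma 1.** *There is $\varepsilon_0>0$ with $\log(1/\varepsilon_0)=O(L)$ for which the following holds. Using $O(L)$ evaluations of $\mathbf e(\cdot)$ with entrywise error at most $\varepsilon_0$, and $O(L)$ further operations, we can find $\boldsymbol\lambda$ with $\|f_{\boldsymbol\lambda}(\mathbf v)-\mathbf w^\star\|\le\varepsilon/(4T)$.*

*Proof.* By the Slater condition there is an optimal multiplier $\boldsymbol\lambda^\star$, and $P(\mathbf w^\star)\le\mathcal L(\mathbf w,\boldsymbol\lambda^\star)$ for all $\mathbf w\in D^n$. The function $P$ varies by at most $7nB^2$ on $D^n$. Substituting the constant vector with entries $c$ shows that the inequality multipliers sum to at most $7nB^3$. Substituting the constant vectors with entries $c\pm1/B$ then bounds the equality multiplier by $21nB^5$ in absolute value. Let $Q$ be the box of all multipliers with entries bounded by $21nB^5$.

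The dual function $\Phi(\boldsymbol\lambda)=\min_{\mathbf w\in D^n}\mathcal L(\mathbf w,\boldsymbol\lambda)$ is concave. It has the supergradient $\mathbf e(\boldsymbol\lambda)$, whose entries are bounded by $2nB$. Put $E(\boldsymbol\lambda)=\Phi(\boldsymbol\lambda^\star)-\Phi(\boldsymbol\lambda)$. Strong convexity of $\mathcal L(\cdot,\boldsymbol\lambda)$ and the inequality $\mathcal L(\mathbf w^\star,\boldsymbol\lambda)\le\Phi(\boldsymbol\lambda^\star)$ give
$$\|f_{\boldsymbol\lambda}(\mathbf v)-\mathbf w^\star\|^2\le2E(\boldsymbol\lambda).\tag{4}$$

Let $\Gamma(\boldsymbol\lambda)=\max_{\boldsymbol\lambda'\in Q}\mathbf e(\boldsymbol\lambda)\cdot(\boldsymbol\lambda'-\boldsymbol\lambda)$. By concavity, $\Gamma\ge E$. If we replace $\mathbf e(\boldsymbol\lambda)$ by $\mathbf e(\boldsymbol\lambda^\star)$ in this maximum, the KKT conditions show that it is attained at $\boldsymbol\lambda^\star$, and concavity shows that it is at most $E(\boldsymbol\lambda)$. Eq. (4) and tameness bound the effect of this replacement. Hence, whenever $E\le1/2$,
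$$E\le\Gamma\le E+\mathrm{poly}(nB)\,E^{\kappa/2}.\tag{5}$$

Run the ellipsoid method on $Q$ (bisection if $m=1$), cutting with the estimated excess. After $O(\log(1/\nu))$ iterations the remaining volume is smaller than that of $\boldsymbol\lambda^\star+\nu(Q-\boldsymbol\lambda^\star)$. Some point $\boldsymbol\lambda'$ of this small box has therefore been discarded at a query $\boldsymbol\lambda\in Q$. For this query, $\mathbf e(\boldsymbol\lambda)\cdot(\boldsymbol\lambda'-\boldsymbol\lambda)\le\varepsilon_0\|\boldsymbol\lambda'-\boldsymbol\lambda\|_1$, and so $E(\boldsymbol\lambda)\le(\nu+\varepsilon_0)\,\mathrm{poly}(nB)$. If an estimate vanishes we stop, and the same bound holds.

We return the query with the smallest estimated value of $\Gamma$. These estimates have error at most $\varepsilon_0\,\mathrm{poly}(nB)$. By Eqs. (4) and (5), it suffices to take $\nu=\varepsilon_0$ equal to a large constant power of $\varepsilon/(nTB)$. □

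## 4. Compositions of Projection Maps

We next identify intervals on which many projection maps can be composed without losing analyticity. For a compact interval $J$ of positive length, let
$$\mathcal N(J)=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,J)<2|J|\}.$$
We say that a projection map $f$ is *$\sigma$-mild on $J$* if it extends holomorphically to $\mathcal N(J)$ with $|f'|\le1$ there, and
$$1-3\sigma/2\ \le\ f'\ \le\ 1-\sigma/2\quad\text{on } J .$$
A map that is $\sigma$-mild on $J$ is also $\sigma$-mild on its subintervals. The next lemma gives a test for mildness that is uniform in the multipliers.

**Lemma 2.** *Let $f$ and $\psi$ be as in Eq. (3). Let $y\in D\setminus Z$, $r=\kappa\Delta(y)$ and $q=\psi''(y)$. If $f(J)\subseteq[y-r/16,\,y+r/16]$, then $f$ is $\sigma$-mild on $J$ with $\sigma=q/(1+q)$. Moreover, each $\phi_j\circ f$ extends holomorphically to $\mathcal N(J)$ with modulus at most $9B$.*

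*Proof.* Let $U$ be the open disc of radius $r$ around $y$, and let $h(u)=u+\psi'(u)$. By Eq. (1), $|h'-(1+q)|\le q/2$ on $U$. In particular $\operatorname{Re}h'\ge1$, so $h$ is injective on $U$.

Put $x=h(y)$ and $R=(1+q)r/2$. For $|\zeta-x|<R$, the map $u\mapsto u-(h(u)-\zeta)/(1+q)$ is a $\frac12$-contraction of the closed disc of radius $2|\zeta-x|/(1+q)<r$ around $y$. Its fixed point solves $h(u)=\zeta$. Thus $h^{-1}$ is holomorphic on the disc $|\zeta-x|<R$, takes values in $U$, and has derivative of modulus at most 1. At real points it agrees with $f$, by the optimality condition for Eq. (3). At those points,
$$\frac1{1+3q/2}\le f'\le\frac1{1+q/2},$$
which implies the required bounds in terms of $\sigma$.

The lower bound is at least $r/(3R)$, so $|f(x\pm R/5)-y|\ge r/15$. By monotonicity, $J\subset(x-R/5,x+R/5)$. Therefore $\mathcal N(J)$ lies in the disc $|\zeta-x|<R$.

It remains to bound $\phi=\phi_j$ on $U$. Since $y\pm r\in D$, convexity gives $|\phi'(y)|r\le2B$. Eq. (1) gives $\phi''(y)r^2/2\le\phi(y+r)+\phi(y-r)-2\phi(y)\le4B$. Taylor's formula now yields $|\phi|\le B+2B+\frac34\phi''(y)r^2\le9B$ on $U$. □

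A composition of mild maps either stays analytic or contracts the interval. The number of maps plays no role.

**Lemma 3.** *Let $J_t=f_t(J_{t-1})$ for $t\in[s]$, where $f_t$ is $\sigma_t$-mild on $J_{t-1}$, and let $S=\sum_t\sigma_t$. Then $|J_s|\le e^{-S/2}|J_0|$. If $S\le1/3$, then $f_s\circ\dots\circ f_1$ is holomorphic on $\{\zeta:\operatorname{dist}(\zeta,J_0)<|J_0|\}$ and maps this set into $\{\zeta:\operatorname{dist}(\zeta,J_s)<|J_0|\}\subseteq\mathcal N(J_s)$.*

*Proof.* The first claim follows from $f_t'\le1-\sigma_t/2$. If $S\le1/3$, then $|J_t|\ge(1-3S/2)|J_0|\ge|J_0|/2$ for every $t$. Hence any $\zeta$ at distance less than $|J_0|$ from $J_{t-1}$ lies in $\mathcal N(J_{t-1})$. This set is convex and $|f_t'|\le1$ on it, so $\operatorname{dist}(f_t(\zeta),J_t)\le\operatorname{dist}(\zeta,J_{t-1})$. The second claim follows by induction. □

To use analyticity we need two facts about interpolation (Trefethen, 2013, Theorems 8.2 and 15.2). Let $\xi_0<\dots<\xi_d$ be the *Chebyshev grid* of an interval $I$, that is, the affine image of the points $-\cos(l\pi/d)$. The grid includes both endpoints of $I$. Let $p_0,\dots,p_d$ be its Lagrange polynomials.

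- On $I$ we have $\sum_l|p_l|\le\Lambda$, where $\Lambda=1+\ln(d+1)$.
- Let the *ellipse of $I$* be the open region with foci at the endpoints of $I$ and semi-axes $\frac58|I|$ and $\frac38|I|$. A function that is holomorphic and bounded by $M$ there differs from its interpolant by at most $4M2^{-d}$ on $I$.

Every point of the ellipse is within distance $|I|/2$ of $I$.

## 5. A Tree of Interpolants

In this section we store a fixed list of $N\le n$ numbers $x_1\le\dots\le x_N$ in $[-2B,2B]$, to which at most $T$ projection maps $f_1,f_2,\dots$ are applied in turn. Write $F_{s,t}=f_t\circ\dots\circ f_{s+1}$, and let $x_i(t)=F_{0,t}(x_i)$ be the *exact values*. At time $t$ the structure supports four operations.

- READ$(i)$ estimates $x_i(t)$.
- DELETE$(i)$ marks item $i$ as no longer live.
- SUM$(f,j)$ estimates $\sum_{i\text{ live}}\phi_j(f(x_i(t)))$ for a trial projection map $f$.
- APPLY$(f)$ sets $f_{t+1}=f$ and advances the time.

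The parameters are a resolution $\delta\in(0,1/4)$ and a degree $d$, which we choose in Sec. 6. We set
$$H=\lceil\log_2n\rceil+1,\qquad\gamma=\frac1{3H},\qquad\tau=36B\,2^{-d},\qquad\eta=HT(2\Lambda)^H\tau,$$
and assume that $\eta\le\delta/100$. Bisection computes a point $\tilde f(x)\in D$ within $\tau$ of $f(x)$ in $O(d)$ time.

The items are the leaves, in order, of a balanced binary tree with at most $H$ levels. For a node $u$, let $J_u(t)$ be the interval spanned by the exact values of its leaves, including deleted ones. These intervals are used only in the analysis. The node stores:

- two times $s_u\le t_u$, the second of which we call its *clock*;
- an interval $I_u$ approximating $J_u(s_u)$, with Chebyshev grid $\xi_{u,0},\dots,\xi_{u,d}$;
- $d+1$ *particles*, with positions $y_{u,l}\approx F_{s_u,t_u}(\xi_{u,l})$ and signed weights $\omega_{u,l}$;
- a number $S_u$, the sum of the mildness parameters of the steps in $(s_u,t_u]$.

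The positions record the maps that have not yet been passed to the children, and the weights summarize the live leaves. Fig. 1 gives the two primitives. OPEN passes the pending maps to the children. CLOSE starts a new grid and computes its weights as
$$\omega_{u,l}=\sum_{(y,\omega)}\omega\,p_{u,l}(y),\tag{6}$$
where the sum ranges over the particles of both children and $p_{u,l}$ are the Lagrange polynomials of $I_u$.

```
PROCEDURE OPEN(u)
  LET P be the polynomial of degree ≤ d with P(ξ[u,l]) = y[u,l] for all l
  FOR each child c of u
    y[c,l] ← P(y[c,l]) for all l ;  S[c] ← S[c] + S[u] ;  t[c] ← t[u]

PROCEDURE CLOSE(u)
  s[u], t[u] ← the common clock of the children ;  S[u] ← 0
  I[u] ← smallest interval containing all particles of the children
  y[u,l] ← ξ[u,l] for all l, where ξ[u,·] is the Chebyshev grid of I[u]
  IF |I[u]| ≤ 2δ
    MARK u terminal ;  ω[u,·] ← (number of live leaves of u, 0, ..., 0)
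  ELSE
    SET ω[u,·] by Eq. (6)
```
*Figure 1.* Passing maps down the tree and weights up the tree.

A *terminal* node is never opened again, and its descendants are no longer in use. Leaves are terminal from the start, with all particles at $x_i$ and weights $(1,0,\dots,0)$. We build the tree by closing the other nodes from the bottom up. Between operations all nodes in use are closed, the clock of the root is the current time, and the children of a non-terminal node $u$ have clock $s_u$.

Given a map $f$, we classify a non-terminal node $u$ whose clock is current. Let $a=\tilde f(y_{u,0})$ and $b=\tilde f(y_{u,d})$. The node is *tiny* if $b-a\le\delta$, *regular* if $\delta<b-a\le\kappa\Delta(a)/32$, and *irregular* otherwise. For a regular node we put $\sigma_u=\psi''(a)/(1+\psi''(a))$. The procedures APPLY and SUM in Fig. 2 are called at the root.

```
PROCEDURE APPLY(u, f)
  IF u is terminal, or u is regular and S[u] + σ[u] ≤ γ
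    y[u,l] ← f̃(y[u,l]) for all l ;  t[u] ← t[u] + 1
    IF u is not terminal:  S[u] ← S[u] + σ[u]
  ELSE
    OPEN(u) ;  APPLY(c, f) for both children c ;  CLOSE(u)

PROCEDURE SUM(u, f, j)                  // works on scratch copies
  IF u is terminal or tiny
    RETURN (number of live leaves of u) · φ_j(f̃(y[u,0]))
  IF u is regular
    RETURN Σ_l ω[u,l] · φ_j(f̃(y[u,l]))
  OPEN(u) ;  RETURN the total of SUM(c, f, j) over both children c
```
*Figure 2.* Applying a projection map and evaluating a trial map.

READ$(i)$ opens the nodes above the terminal node $u$ containing leaf $i$, from the root down, and returns $y_{u,0}$. Like SUM, it works on scratch copies of the nodes it visits and leaves the tree unchanged. DELETE$(i)$ decrements the weight of that terminal node. It then updates the live counts of the ancestors and recomputes their weights by Eq. (6), from the bottom up, without changing grids or positions.

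We first show that the particles follow the exact dynamics.

**Lemma 4.** *The following hold for every closed node $u$ in use, including scratch copies.*

*(a) If $u$ is not terminal, then each $f_t$ with $s_u<t\le t_u$ is mild on $J_u(t-1)$, and the parameters sum to $S_u$. We have $S_u\le\gamma$ between operations and $S_u\le1/3$ at all times.*

*(b) If $u$ has depth $h$, then $|y_{u,l}-F_{s_u,t_u}(\xi_{u,l})|\le(t_u-s_u)(2\Lambda)^h\tau\le\eta/H$ for all $l$.*

*(c) If $u$ has height $h'$ in the original tree, then the endpoints of $I_u$ are within $h'\eta/H$ of those of $J_u(s_u)$.*

*Proof.* We begin with three consequences of the claims, which we use in the induction and afterwards.

First, $F_{s_u,t_u}$ is monotone and 1-Lipschitz. So (b) and (c) place all particles of $u$ within $(h'+1)\eta/H\le\eta$ of $J_u(t_u)$. They also place the first and last particles within that distance of its endpoints.

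Second, when $u$ is classified, the endpoints of $f(J_u(t_u))$ are therefore within $2\eta$ of $a$ and $b$. If $u$ is regular, this image lies within $2(b-a)\le\kappa\Delta(a)/16$ of $a$. Lemma 2 then applies with $y=a$, and $f$ is $\sigma_u$-mild on $J_u(t_u)$.

Third, if $u$ is not terminal, then $|J_u(s_u)|>2\delta-2\eta>\delta$. The ellipse of $I_u$ lies within distance $|I_u|/2+\eta<|J_u(s_u)|$ of $J_u(s_u)$. It is thus contained in the domain given by Lemma 3.

We now use induction on the actions of the algorithm. The claims hold for new leaves, and deletions do not affect them.

Consider CLOSE$(u)$. Claims (a) and (b) are trivial afterwards. Claim (c) follows from the first consequence applied to the children.

Consider a direct move of the particles by $\tilde f$. Since $f$ is 1-Lipschitz, the error in (b) grows by at most $\tau$. Claim (a) follows from the second consequence and the test in APPLY.

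Finally, consider OPEN$(u)$, where $u$ has depth $h$. The intervals of the children lie inside those of $u$, so non-terminal children inherit mildness with the same parameters. Nodes are opened from the root down. Hence the new value of $S_c$ for such a child $c$ is a sum of at most $H$ values held before the operation, and is at most $H\gamma=1/3$. In APPLY both children are then visited, which restores the bound $\gamma$. This proves (a).

If $t_u=s_u$, the polynomial $P$ is the identity and no particle moves. Otherwise, Lemma 3 and the third consequence show that $F_{s_u,t_u}$ is holomorphic on the ellipse of $I_u$, with modulus at most $2B+4B$. On $I_u$, which contains the particles of the children, we therefore have
$$|P-F_{s_u,t_u}|\ \le\ \tau+\Lambda(t_u-s_u)(2\Lambda)^h\tau\ \le\ (t_u-s_u)(2\Lambda)^{h+1}\tau .$$
The exact map $F_{s_u,t_u}$ does not enlarge the errors that these particles already carry, and the clocks of the children advance by $t_u-s_u$. This proves (b) for the children. Their intervals $I_c$ are unchanged, so (c) persists. □

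The weights turn the particles into an accurate quadrature rule.

**Lemma 5.** *READ has error at most $3\delta$. SUM has error at most $nB(3\delta)^\kappa+3n^2\Lambda^HB\eta^\kappa$.*

*Proof.* For a terminal node $v$ we have $|J_v(t_v)|\le2\delta+2\eta$. So $y_{v,0}$ is within $2\delta+3\eta$ of $x_i(t_v)$ for each of its leaves. This proves the claim for READ. It also shows that SUM errs by at most $B(3\delta)^\kappa$ per live leaf at a terminal node. The same bound holds at a tiny node, whose image under $f$ lies within $\delta+2\eta$ of $a$.

Now let SUM stop at a regular node $u$ at time $t$, and put $G=\phi_j\circ f$. By Lemma 2, $G$ is holomorphic and bounded by $9B$ on $\mathcal N(J_u(t))$. By Eq. (6) and induction on the height, the weights of a node, or of two siblings together, have ℓ_1-norm at most $n\Lambda^H$. For each node $v$ in use in the subtree of $u$, define
$$A_v=\sum_l\omega_{v,l}\,G\big(F_{t_v,t}(y_{v,l})\big).$$
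The value returned at $u$ is within $n\Lambda^HB\tau^\kappa$ of $A_u$. For terminal $v$, the quantity $A_v$ equals the desired sum over the live leaves of $v$, up to an error of $B(3\delta)^\kappa$ per leaf.

Let $v$ be non-terminal with children $v'$ and $v''$, and put $G_v=G\circ F_{s_v,t}$. The time intervals of the nodes on the path from $v$ to $u$ partition $(s_v,t]$. By Lemma 4(a), every step in $(s_v,t]$ is thus mild on the corresponding interval of $v$. The total parameter is the sum of the values $S$ held before the operation along the path from $v$ to the root, so it is at most $1/3$. By Lemma 3, $F_{s_v,t}$ maps the ellipse of $I_v$ holomorphically into $\mathcal N(J_v(t))\subseteq\mathcal N(J_u(t))$. Hence $G_v$ is within $\tau$ of its interpolant $\hat G_v$ on $I_v$.

By Lemma 4(b) and tameness, $A_v$ is within $n\Lambda^HB\eta^\kappa$ of
$$\sum_l\omega_{v,l}\,G_v(\xi_{v,l})=\sum_{(y,\omega)}\omega\,\hat G_v(y).$$
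The identity follows from Eq. (6), with the right-hand sum taken over the particles of $v'$ and $v''$. These children have clock $s_v$, so that sum is within $n\Lambda^H\tau$ of $A_{v'}+A_{v''}$.

Since $\tau\le\eta<1$, each non-terminal node contributes at most $3n\Lambda^HB\eta^\kappa$ to the error. There are fewer than $n$ such nodes. □

It remains to count the nodes that are opened.

**Lemma 6.** *Suppose that $\log(1/\delta)=O(L)$ and $d=\tilde O(L)$. Then READ and DELETE take $\tilde O(L^3)$ time. Building the tree and performing $K$ calls to APPLY and SUM takes $\tilde O((N+K)L^4)$ time in total.*

*Proof.* The barycentric formula evaluates all the Lagrange polynomials at a point in $O(d)$ time. Each visited node therefore costs $O(d^2)=\tilde O(L^2)$. This accounts for READ, DELETE and the construction. The other two operations visit only the root and the children of opened nodes. There are three kinds of opened node.

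*Irregular nodes.* For such a node, $b-a>\delta$ and $\Delta(a)<32(b-a)/\kappa$. The interval $f(J_u(t))$ has length at least $(b-a)/2$, and $\Delta+\delta\le35(b-a)/\kappa$ on it. Hence
$$\int_{f(J_u(t))}\frac{dy}{\Delta(y)+\delta}\ge\frac\kappa{70},\qquad\text{whereas}\qquad\int_D\frac{dy}{\Delta(y)+\delta}\le2|Z|\ln\Big(1+\frac{2B}\delta\Big).$$
By monotonicity, these intervals have disjoint interiors for nodes of equal depth. A call thus meets $O(L)$ irregular nodes per level and $O(L^2)$ in all. SUM opens no other nodes.

*Tiny nodes.* When APPLY closes a tiny node, $|I_u|\le\delta+6\eta\le2\delta$, so the node becomes terminal. This happens at most once per node.

*Regular nodes with $S_u+\sigma_u>\gamma$.* By Lemma 3, $|J_u|$ shrinks by a factor of $e^{\gamma/2}$ or more between the previous closing of $u$ and this one. The length starts at no more than $4B$, never increases, and exceeded $\delta$ at the previous closing. So this case occurs at most $1+6H\ln(4B/\delta)=O(L^2)$ times per node.

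Altogether there are $O((N+K)L^2)$ openings. □

## 6. Projection after Sparse Updates

We now allow coordinates to change. We keep a collection of trees, each with an integer *rank*, such that every coordinate is live in exactly one tree. Each coordinate has a pointer to its leaf.

To *insert* a value, we create a one-leaf tree of rank 0. While two trees have the same rank, we READ their live items and replace them by a single tree of the next rank, built from the values read. All values are clipped to $[-2B,2B]$ before a tree is built. We begin by inserting the coordinates of $\mathbf w^{(0)}$, and we answer queries by READ. Fig. 3 describes one step.

```
INPUT: a sparse vector g and a coefficient α
FOR each i with g_i ≠ 0
  x ← READ(i) ;  DELETE(i) ;  INSERT coordinate i with value x + g_i
FIND λ by Lemma 1, estimating e_j(λ) by calling SUM(f_λ, j) on every tree
CALL APPLY(f_λ) on every tree
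```
*Figure 3.* One step of Eq. (2).

**Theorem 1.** *In the setting of Sec. 2, the algorithm of Fig. 3 deterministically maintains the iterates of Eq. (2) to accuracy $\varepsilon$. A coordinate query takes $\tilde O(L^3)$ time, and the initialization and all $T$ steps together take time*
$$\tilde O\Big(\big(n+\textstyle\sum_tk_t\big)L^5+TL^6\Big).$$

*Proof.* There are $K=n+\sum_tk_t\le n(T+1)$ insertions, so there are $O(L)$ ranks and $O(L)$ trees at any time.

Choose $\delta$ to be a sufficiently large constant power of $\varepsilon/(nTB)$. Then choose $d$ to be a power of two, so that the grid can be computed with square roots. We take it large enough that $\eta\le\delta/100$ and that the SUM errors of Lemma 5, added over all trees, are at most $\varepsilon_0$. These conditions hold once $d\ge C(L+H\log(2\Lambda))$ for a suitable constant $C$. Since $\Lambda=O(\log d)$, we can take $d=\tilde O(L)$.

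Let $\mathbf x^{(t)}\in D^n$ be the vector of exact values of the live items after step $t$, and put $\mathbf x^{(0)}=\mathbf w^{(0)}$. We count the initialization as part of the first step. During a step, a coordinate is read at most once for its own update, and once for each increase of its rank before or after that update. This makes $O(L)$ reads, each changing its exact value by at most $3\delta$. Clipping does not increase the error, since the intended values lie in $[-2B,2B]$.

When the search for $\boldsymbol\lambda$ begins, the vector $\mathbf v$ of exact values therefore satisfies
$$\|\mathbf v-\mathbf x^{(t-1)}-\mathbf g^{(t)}\|\le O(L)\,\delta\sqrt n\le\varepsilon/(4T).$$
By Lemma 1, $\mathbf x^{(t)}=f_{\boldsymbol\lambda}(\mathbf v)$ is within $\varepsilon/(4T)$ of the exact step from $\mathbf v$. The exact step is a proximal map and hence non-expansive. Thus
$$\|\mathbf x^{(t)}-\mathbf w^{(t)}\|\le\|\mathbf x^{(t-1)}-\mathbf w^{(t-1)}\|+\varepsilon/(2T),$$
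and this distance never exceeds $\varepsilon/2$. Answering queries adds at most $3\delta\sqrt n\le\varepsilon/2$.

We build at most $K/2^r$ trees of rank $r$, each with at most $\min\{2^r,n\}$ leaves. So the trees built have $O(KL)$ leaves in total. Each step makes $O(L^2)$ calls to SUM and APPLY. Lemma 6 gives the running time. □

The theorem allows the updates to be computed from subgradients $\nabla^{(t)}$ taken at the approximate iterates. Any bound on the linearized regret of the exact method, such as that of Zinkevich (2003), then holds up to an additive $\varepsilon\sum_t\|\nabla^{(t)}\|$.

## 7. Lower Bounds

Our algorithm uses both analyticity and separability. We first show that smoothness cannot replace analyticity. Even for sets that are nearly Euclidean balls, a linear number of evaluations per step is then necessary.

**Theorem 2.** *For every integer $r\ge2$ there is a constant $C$ such that, for all large $n$, some starting vector and some sequence of $n-1$ one-sparse updates have the following property. Consider a randomized algorithm that can query $\phi$ and all its derivatives at real points. Suppose that it outputs, with probability at least $2/3$, the last projected iterate for $W=\{\mathbf w:\sum_i\phi(w_i)\le1/2\}$ to within $n^{-C}$. Suppose that it does so for every even $C^\infty$ function $\phi$ such that $\phi(x)-x^2/2$ and its first $r$ derivatives are bounded by $1/n$. Then it makes $\Omega(n^2)$ queries in expectation when $\phi(x)=x^2/2$.*

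*Proof.* Let $N=n-1$, $\rho=2^{-1/N^2}$ and $a=1/(2N)$. We use $N$ *probe* coordinates, starting at $a\rho^{iN}$ for $0\le i<N$, and one *control* coordinate, starting at 0. In the *reference run*, $\phi(x)=x^2/2$ and $W$ is the unit ball. Each update adds to the control the positive amount that makes the norm $1/\rho$ in this run, so each projection multiplies the vector by $\rho$.

After step $j\in[N]$, the control exceeds $0.8$ and probe $i$ is at the *site* $a\rho^{iN+j}$. The $N^2$ sites lie in $[a/2,a]$ and are more than $3h$ apart, where $h=1/(20N^3)$.

Fix a $C^\infty$ function $b$ supported in $[-1,1]$, with $|b|\le1$ and $b(u)=u$ for $|u|\le1/2$. For the site $y$ of the pair $(i,j)$, let
$$\phi(x)=x^2/2+\beta(x),\qquad\beta(x)=h^{r+3}\,b\big((|x|-y)/h\big).$$
For large $n$ this function satisfies the hypothesis and is convex. We compare its run, under the same updates, with the reference run. If the projection of a vector onto the unit ball has no coordinate in the support of $\beta$, then it satisfies the KKT conditions for the perturbed set too. The two runs therefore agree before step $j$.

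Let $\mathbf v$ be the vector projected in step $j$, and let $\mathbf w$ be its perturbed projection. The perturbed set lies between the balls of radii $1\pm\theta$, where $\theta=2nh^{r+3}$. Hence $\|\mathbf w\|\le1+\theta$ and $\|\mathbf w-\mathbf v\|\le1/\rho-1+\theta$, which gives
$$\|\mathbf w-\rho\mathbf v\|^2=(1-\rho)\|\mathbf w\|^2+\rho\|\mathbf w-\mathbf v\|^2-\rho(1-\rho)\|\mathbf v\|^2\le5\theta\le h^4 .$$
Thus $\beta'(w_i)=h^{r+2}$, while $\beta'(w_{i'})=0$ for any other probe $i'$. The KKT conditions read
$$w_{i'}=\frac{v_{i'}}{1+\lambda},\qquad w_i=\frac{v_i-\lambda h^{r+2}}{1+\lambda}.$$
The first equation gives $|1/(1+\lambda)-\rho|\le4Nh^2$, so $\lambda\ge1/(4N^2)$. The ratio $w_i/w_{i'}$ consequently differs from its reference value by at least $h^{r+2}/(4N^2)$.

Projection onto the unit ball is non-expansive. By induction, the perturbed run stays within $h^2$ of the reference run and avoids the support of $\beta$ in all later steps. These steps only rescale the probes, so the difference in the ratio persists. The final probes lie in $[a/3,2a]$, so the two final iterates are more than $2n^{-C}$ apart for a suitable $C=C(r)$.

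The algorithm behaves identically on the two functions until it queries the support of $\beta$. On $\phi(x)=x^2/2$ it must therefore query that support with probability at least $1/3$. The $N^2$ supports are disjoint, so it makes at least $N^2/3$ queries in expectation. □

We next drop separability. The *sorted ℓ_1-ball* with weights $a_1\ge\dots\ge a_n>0$ is $\{\mathbf w:\sum_ra_r|w|_{(r)}\le z\}$, where $|w|_{(r)}$ is the $r$th largest absolute value. Equal weights give the ℓ_1-ball, and a single projection takes $O(n\log n)$ time for any weights (Davis, 2015).

In the *online matrix-vector problem* we receive an $N\times N$ Boolean matrix and then $N$ Boolean vectors, and must output each Boolean product before seeing the next vector. The OMv conjecture (Henzinger et al., 2015) states that, for every $c>0$, no algorithm solves this problem in total time $O(N^{3-c})$ with error probability at most $1/3$. We work here on a word RAM.

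**Theorem 3.** *Assume the OMv conjecture and let $c>0$. No algorithm processes $4n$ one-sparse projected steps on a given sorted ℓ_1-ball, interleaved with $2n$ coordinate queries answered to within $1/5$, in total time $O(n^{3/2-c})$. This holds even if all inputs are integers of absolute value at most $n^{10}$.*

*Proof.* Let the matrix have entries $M_{ij}$ for $0\le i<N$ and $j\in[N]$, with $N$ large. Put $n=N^2+N+1$, $A=n^6$ and $z=n^{10}$. Let $a_1=A$. For $r\ge2$ let $a_r=2(n-r+1)$, and add $M_{ij}$ to the weight of rank $r=2+iN+j$. The weights are decreasing, and $a_r\le2n$ for $r\ge2$.

We use one *control* coordinate, $N$ *movers* and $N^2$ *slots*. Mover $j$ starts at $5n^2j$, and slot $s$ starts at $5n^2(n-s)$. To *lift* a mover we add $5n^3$ to it, which places it above all slots. To *lower* it we subtract the same amount. The control has value $n^4+u$, initially with $u=-1$.

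We show below that projections decrease each mover and slot by less than $2n^2$ in total. These coordinates therefore stay in $(0,10n^3]$, projections never change their order, and the control always has rank 1. Their contribution $R$ to the norm lies in $[0,20n^5]\subseteq[0,A]$, and the constraint reads $Au+R\le0$. While $u\in[-2,-1]$, lifting and lowering movers keeps the vector feasible.

A *pulse* consists of two steps. The first adds $A$ to the control, so that $u\in[A-2,A-1]$. Put
$$\theta=\frac{Au+R}{\|\mathbf a\|^2}\in[1-O(1/A),\,1].$$
Subtract $\theta a_r$ from the coordinate of rank $r$, for every $r$. The result satisfies $Au+R=0$, so now $u\in[-1,0]$. It is positive and has the same strict order, so the gradient of the norm there is the vector of weights arranged by rank. By the KKT conditions it is the projection. The second step subtracts 1 from the control and restores $u\in[-2,-1]$. A pulse decreases every other coordinate by at most $2n$. We use at most $N^2<n$ pulses, so the bound on the total decrease follows by induction.

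To multiply $M$ by a vector $\mathbf x$, we first query slot $iN+1$ for each $i$. For $j=1,\dots,N$ we then lift mover $j$, and perform a pulse if $x_j=1$. Finally we query the same slots again and lower all the movers. When $j$ movers are lifted, slot $iN+1$ has rank $2+iN+j$. Its total decrease is therefore
$$\sum_jM_{ij}x_j+2(n-1-iN)\sum_jx_j-2\sum_jjx_j+O(nN/A).$$
The two middle terms can be computed for all $i$ in $O(N)$ time. The two queries contribute an error of at most $2/5$, so rounding recovers $M\mathbf x$.

Each vector uses at most $4N$ steps and $2N$ queries. We may assume $c<1/2$. A total time of $O(n^{3/2-c})$ would then solve the online matrix-vector problem in time $O(N^{3-2c})$. □

## References

Bentley, J. L., & Saxe, J. B. (1980). Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, *1*, 301–358.

Carmon, Y., Jin, Y., Sidford, A., & Tian, K. (2020). Coordinate methods for matrix games. *Proceedings of the 61st IEEE Symposium on Foundations of Computer Science*. arXiv:2009.08447.

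Carra, D., & Neglia, G. (2024). An online gradient-based caching policy with logarithmic complexity and regret guarantees. arXiv:2405.01263.

Davis, D. (2015). An $O(n\log(n))$ algorithm for projecting onto the ordered weighted ℓ_1 norm ball. arXiv:1505.00870.

Duchi, J., Shalev-Shwartz, S., Singer, Y., & Chandra, T. (2008). Efficient projections onto the ℓ_1-ball for learning in high dimensions. *Proceedings of the 25th International Conference on Machine Learning*.

Duchi, J., & Singer, Y. (2009). Efficient online and batch learning using forward backward splitting. *Journal of Machine Learning Research*, *10*, 2899–2934.

Fong, W., & Darve, E. (2009). The black-box fast multipole method. *Journal of Computational Physics*, *228*, 8712–8725.

Greengard, L., & Rokhlin, V. (1987). A fast algorithm for particle simulations. *Journal of Computational Physics*, *73*, 325–348.

Henzinger, M., Krinninger, S., Nanongkai, D., & Saranurak, T. (2015). Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *Proceedings of the 47th ACM Symposium on Theory of Computing*.

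Langford, J., Li, L., & Zhang, T. (2009). Sparse online learning via truncated gradient. *Journal of Machine Learning Research*, *10*, 777–801.

Lipton, Z. C., & Elkan, C. (2015). Efficient elastic net regularization for sparse linear models. arXiv:1505.06449.

Namkoong, H., & Duchi, J. C. (2016). Stochastic gradient methods for distributionally robust optimization with f-divergences. *Advances in Neural Information Processing Systems 29*.

Shalev-Shwartz, S., Singer, Y., & Srebro, N. (2007). Pegasos: Primal estimated sub-gradient solver for SVM. *Proceedings of the 24th International Conference on Machine Learning*.

Trefethen, L. N. (2013). *Approximation theory and approximation practice*. Society for Industrial and Applied Mathematics.

Usmanova, I., Kamgarpour, M., Krause, A., & Levy, K. Y. (2021). Fast projection onto convex smooth constraints. *Proceedings of the 38th International Conference on Machine Learning*. arXiv:2109.09835.

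Won, J.-H., Lange, K., & Xu, J. (2022). A unified analysis of convex and non-convex ℓ_p-ball projection problems. arXiv:2203.00564.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of the 20th International Conference on Machine Learning*.
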